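# Exact Termination Probabilities of Programs without Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study probabilistic programs with finitely many real variables that can only sample uniformly from $[0,1]$, copy, and compare. They have no arithmetic and no nondeterminism, and their reachable configurations have a computable finite description. We determine which probabilities they produce, with no error at all.

First, their termination probabilities are exactly the lower semicomputable reals in $[0,1]$. With a real input, they realize exactly the Bernoulli factories that Turing machines realize. Twelve variables suffice.

Second, a number in $[0,1]$ is the acceptance probability of such a program whose running time has a finite moment of some positive order if and only if it can be approximated to $k$ bits in randomized space $O(k)$ and time $2^{O(k)}$.

Third, every number in $[0,1]$ computable in space $o(k)$, such as Euler's constant, is the exact acceptance probability of a ten-variable program with finite expected running time. Any prescribed moment can be made finite.

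Finally, finiteness of the expected running time is $\Sigma^0_2$-complete for these programs, whereas finiteness of all moments is decidable in polynomial space.

## 1 Introduction

*Probabilistic termination.* The quantitative termination problem asks how likely a program is to halt. Chatterjee, Novotný and Žikelić [6] observed that ordinary, or *pure*, invariants are a poor basis for this problem, because they record what can happen and not how likely it is. They introduced *stochastic invariants*, which carry a bound on the probability of being violated, for affine programs with real variables and continuous sampling. We ask how much the probabilities can contain when the pure invariants are completely understood.

*Programs without arithmetic.* Affine programs can count, so for them the difficulty of arithmetic hides the difficulty of probability. We therefore keep only sampling, copying and the test $x<y$, and we call the result *order programs*. Whether a configuration of an order program is reachable depends only on its location and on the relative order of its variables. From the viewpoint of pure invariants, it is a finite automaton.

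*Motivating example.* The following order program is due to von Neumann [24].

```
x := sample;  y := sample;  even := false
while y < x do
    x := y;  y := sample;  even := not even
od
if even then accept else reject
```

The first $n$ samples decrease with probability $1/n!$, so the program accepts with probability exactly $1/e$. Can $1/e$ be replaced by Euler's constant, or by $\pi^{-e}$? Can this be done in finite expected time?

*Previous results.* Exact sampling is well understood at two extremes.

- With finite memory and a coin of unknown bias $v$, only rational functions of $v$ can be sampled [20].
- With unlimited memory, a function $f:(0,1)\to(0,1)$ can be sampled exactly when it is continuous and polynomially bounded away from $0$ and $1$ [15].

Von Neumann's method lies between them. It has been extended to particular densities and constants by means of particular identities [8, 9, 14].

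*Our contributions.* We show that the method needs no identity, and that its running time is governed by space complexity.

1. *No time bound* (Theorem 2). We characterize the acceptance and rejection probabilities of order programs as functions of an input $v\in(0,1)$. In particular, every lower semicomputable real in $[0,1]$ is a termination probability. Every computable, strictly positive density on $[0,1]$ can be sampled exactly with twelve variables.
2. *Some finite moment* (Theorem 3(a)). For programs without input, the acceptance probabilities attainable with a finite moment of some positive order are exactly the numbers approximable in randomized linear space.
3. *Finite expected time* (Theorem 3(b)). Every number in $[0,1]$ computable in sublinear space is attainable with any prescribed finite moment. This answers both questions above affirmatively. In general one cannot have all moments finite at once.
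4. *Computational results* (Theorems 4 and 5). All moments of the running time are finite if and only if there is a piecewise polynomial ranking supermartingale, and this is decidable in polynomial space. Finiteness of any single positive integer moment is $\Sigma^0_2$-complete.

*Techniques.* We first simulate counter machines with polynomial slowdown and polynomially small error. The error cannot be avoided, since the control paths of positive probability form a regular language. We cancel it instead. The simulated machine knows the code of the program that simulates it, computes the effect of that program's mistakes, and adjusts its own answers. For finite expected time, it must compute this effect much faster than repeated trials would allow.

The resulting programs are very large and are not intended for practical use.

## 2 Preliminaries

We write $\log$ for the binary logarithm.

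### 2.1 Syntax and Semantics of Order Programs

An *order program* is a finite control flow graph over finitely many variables. Each location carries an assignment `x := sample`, an assignment `x := y`, or a test `x < y`, or else it is one of the terminal locations `accept` and `reject`. Samples are independent and uniform on $[0,1]$, and the variables initially hold independent samples.

A program may have one read-only input variable $v\in(0,1)$. Outside Section 4, programs have no input. We ignore the null set on which a sample equals $0$, $1$, $v$ or an earlier sample. The *running time* $T$ is the number of steps before a terminal location is reached.

Bounded integers can be stored in the control graph. So can a flag saying that a variable is to be treated as $1$, and we therefore allow `x := 1`.

The control path depends only on the relative order of the samples and the input. We use two standard facts.

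- The rank of the $t$-th sample among the first $t$ is uniform and independent of the relative order of the first $t-1$. Hence a program without input can be simulated by storing its location, the number $t$, and the rank of each variable. We call this the *rank simulation*.
- A given ordering of $v$ and $t$ samples, with $i$ samples below $v$, has probability $v^i(1-v)^{t-i}/(i!\,(t-i)!)$.

### 2.2 Coins

A *coin* is a loop-free piece of code that returns success or failure. It uses only read-only variables and fresh samples, which it places in two scratch variables $s,s'$. A $q$-coin succeeds with probability $q$.

Comparing two fresh samples gives a fair coin. Comparing a fresh sample with $x$ gives an $x$-coin. Negation and conjunction give complements and products.

Let $N(r,q)$ be the number of tosses of a $q$-coin up to the $r$-th success. For every $m>0$ there is $K=K(r,m)$ such that
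$$\mathbb P(N\le t)\le (tq)^r,\qquad \mathbb E[N^m]\le Kq^{-m},\qquad \mathbb P(N>t)\le K(tq)^{-m}. \tag{1}$$

### 2.3 Machines and Sampling Complexity

A *machine* is a Turing machine that may toss coins from a fixed finite list. A run has *cost* at most $\sigma$ if it uses at most $\sigma$ tape cells, input included, and at most $2^\sigma$ steps. Integers are written in binary.

**Definition 1.** A number $\alpha\in[0,1]$ has *sampling complexity* $S(k)$ if there is a machine with fair coins that, on input $k$, always has cost at most $S(k)$ and accepts with probability within $2^{-k}$ of $\alpha$.

By repeated trials, sampling complexity $O(k)$ is the same as bounded-error approximability to $k$ bits in space $O(k)$ and time $2^{O(k)}$.

Suppose that a deterministic machine prints a $k$-bit approximation of $\alpha$ on a write-only tape, using work space $S(k)\ge\log k$. Comparing the printed bits with fair bits gives sampling complexity $O(S(k))$. Iterated addition, iterated multiplication and division of integers need only logarithmic space [12]. So the usual series give space $O(\log k)$ for $\pi$ and $\zeta(3)$, and this bound is preserved by arithmetic, $\exp$ and $\ln$. It also holds for Euler's constant, which is within $e^{-n}$ of $\sum_{j\ge1}(-1)^{j-1}n^j/(j\cdot j!)-\ln n$.

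**Lemma 1.** *Let an order program accept with probability $\alpha$. If $\mathbb E[T^m]<\infty$ for some $m>0$, then $\alpha$ has sampling complexity $O(k)$. If $T$ has an exponentially decreasing tail, then $\alpha$ has sampling complexity $O(\log k)$.*

*Proof.* Choose $n$ with $\mathbb P(T>n)\le2^{-k-1}$. We can take $n=2^{O(k)}$ in the first case and $n=O(k)$ in the second. Run the rank simulation for $n$ steps. Draw each rank by rejection from fair bits, giving up after $k+\log n+O(1)$ attempts. The total error is at most $2^{-k}$, and the cost is $O(\log n+\log k)$. ∎

A real is *lower semicomputable* if the rationals below it can be enumerated. A function $f$ on $(0,1)$ is lower semicomputable if $\{(v,t):t<f(v)\}$ is an enumerable union of open rational rectangles. Computability of real functions has its usual meaning from computable analysis.

## 3 Simulating Machines with Polynomial Overhead

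Every machine $M$ can be translated into a machine with three counters: two hold the halves of the tape, and the third is scratch space [7]. There is a computable integer $c_M$ such that a run of cost $\sigma$ becomes a run of at most $2^{c_M\sigma}$ steps. This includes loading the input by increments.

*Intuitive idea.* Call $-\ln x$ the *depth* of a variable $x$. Replacing $x$ by the largest of many samples below it increases its depth by a tiny amount, whose law does not depend on $x$. A variable $u$ that has made many such moves serves as a ruler. Moving a second variable until it passes $u$ measures out almost the same number of moves each time.

Fix an input for $M$, an integer $r\ge1$, and a $p$-coin, where $p\in(0,1)$ may depend on the read-only variables. The program fragment $\mathrm{Sim}$ has nine work variables $c_0,c_1,c_2,c_3,u,y,z,s,s'$ and uses the following macros. The coins in the loop conditions are tossed once per iteration.

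```
step(x):  repeat
              repeat s := sample until s < x             (*)
              y := largest result of (*) so far in this call
          until the p^7-coin has succeeded 2r+1 times
          x := y

add(x):   z := 1
          while u < z do step(z); step(x) od

start:    u := 1
          repeat step(u) until the p^5-coin has succeeded r times
          c0, c1, c2, c3 := 1;  add(c0)
```

After `start`, the fragment follows the control of the counter machine.

- To increment counter $i$, it calls `add` twice on $c_i$.
- To decrement counter $i$, it calls `add` twice on each of the other three variables $c_j$.
- It takes counter $i$ to be positive if $c_i<c_0$.
- When the machine tosses a coin, so does the fragment.

A *tick* is an iteration of (∗) or a step of the counter machine. At every tick a *watchdog* tosses a $p^{17}$-coin, and at the $r$-th success it stops the fragment. We say that $\mathrm{Sim}$ *fails* if the watchdog stops it or if it answers a counter test wrongly. Failure is determined by the control path. If $\mathrm{Sim}$ does not fail, it returns the verdict of $M$.

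Given the read-only variables, the answers to the tosses of $M$ form independent sequences, one for each coin. We regard them as drawn in advance. They determine the run of $M$ whether or not $\mathrm{Sim}$ fails.

**Theorem 1.** *There is a constant $K_r$, computable from $r$, such that the following hold conditionally on the read-only variables and on the answers to the tosses of $M$.*

1. *The number of ticks is stochastically at most $N(r,p^{17})$, and every cycle of the control graph contains a tick.*
2. *If the run of $M$ has cost at most $\log(1/p)/c_M$, then $\mathrm{Sim}$ fails with probability at most $K_rp^r$.*

*Proof.* Item 1 holds by construction. For item 2, let $K$ denote constants that depend only on $r$. We may assume that $p$ is small in terms of $r$. The counter machine makes at most $1/p$ steps. We first disregard the watchdog.

*Single moves.* Put $q=p^7$. A call of `step(x)` replaces $x$ by the maximum of $N=N(2r+1,q)$ uniform samples from $(0,x)$. The depth thus grows by $\xi=E/N$, where $E$ is a standard exponential variable independent of $N$. Different calls have independent increments with this law.

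By (1), $\mathbb P(1/(Nq)\ge t)\le t^{-2r-1}$. Together with Jensen's inequality, this shows that $\mu=\mathbb E[\xi]$ satisfies
$$q/(2r+1)\le\mu\le2q,\qquad \mathbb E[\xi^{2r}]\le K\mu^{2r}.$$

*The ruler.* Let $H$ be the number of moves of $u$. It is independent of the increments. By (1), $p^{-4}\le H\le p^{-6}$ except with probability $Kp^r$. Fix such an $H$ and put $\theta=p/100$.

Call a sequence of increments *regular* if its partial sums satisfy $|S_j-j\mu|\le\theta H\mu$ for all $j\le2H$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|S_{2H}-2H\mu|^{2r}\le KH^r\mu^{2r}$. By Doob's maximal inequality, a sequence is irregular with probability at most $K(\theta^2H)^{-r}\le Kp^{2r}$.

The ruler uses one fresh sequence and each call of `add` uses two, which makes at most $15/p$ sequences. All of them are regular except with probability $Kp^r$. Assume that they are.

*Counter tests.* The depth of $u$ is $H\mu(1\pm\theta)$. Hence each call of `add` makes between $H(1-2\theta)$ and $H(1+3\theta)$ iterations, and it increases the depth of its argument by $H\mu(1\pm4\theta)$.

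Each $c_i$ receives at most $3/p$ calls. So when counter $i$ has value $n_i$, the depth of $c_i$ minus the depth of $c_0$ is $H\mu(2n_i-1\pm0.24)$. Every test is therefore answered correctly.

*The watchdog.* All depths are below $7$, because $H\mu\le2p$. There are at most $30p^{-7}$ calls of `step`. By (1), except with probability $Kp^r$, each of them executes (∗) at most $p^{-8}$ times. An execution of (∗) with $x\ge e^{-7}$ needs more than $1/p$ iterations with probability exponentially small in $1/p$.

So, except with probability $Kp^r$, there are at most $31p^{-16}$ ticks. By (1), the watchdog stops the fragment within that many ticks with probability at most $(31p)^r$. ∎

## 4 Exact Probabilities without Time Bounds

We write $\rho=v(1-v)$, so $\rho\le1/4$. Outcome $1$ is acceptance and outcome $0$ is rejection.

**Theorem 2.** *Let $f_0,f_1:(0,1)\to[0,1]$. There is an order program that, on every input $v$, has outcome $i$ with probability exactly $f_i(v)$ if and only if*

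1. *$f_0+f_1\le1$,*
2. *$f_0$ and $f_1$ are lower semicomputable, and*
3. *for some integer $\kappa\ge1$, each $f_i$ is either identically zero or everywhere at least $\rho^\kappa$.*

*Twelve variables suffice. The program can be computed from $\kappa$, enumerations for $f_0,f_1$, and the information which of them vanish.*

*Key proof idea.* The program stores a uniform sample $w$, which failures cannot corrupt. It then makes increasingly reliable passes that try to locate $(v,w)$ in an accepting or a rejecting region. The probability of a mistaken outcome is computable from the code that enumerates the regions, whatever that code does. By the recursion theorem, the regions can be chosen to compensate for the mistakes they cause.

*Proof.* For necessity, note that by Section 2.1 each $f_i$ is an enumerable sum of terms $c\,v^j(1-v)^l$ with rational $c>0$. This gives condition 2, and any single term gives condition 3. The same argument applies to any Turing machine that tosses a $v$-coin and a fair coin.

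For sufficiency we proceed in four steps.

*Step 1: a program for every index.* Fix an effective numbering of all enumerations of open rational rectangles labelled $0$ or $1$. The machine $M_e$ uses a $\delta$-coin, a $v$-coin and a $w$-coin, as follows.

- It tosses the $\delta$-coin until the first success, which comes at toss $G$.
- It tosses each of the other two coins $G^4$ times. Let $Q$ be the open square of half-side $1/G$ centred at the two observed frequencies.
- It runs enumeration $e$ for $\lfloor\log G\rfloor$ steps. If some listed rectangle contains $Q$, it returns the label of the first such rectangle. Otherwise it returns `retry`.

Its cost is at most $C_e(1+\log G)$, with $C_e$ computable from $e$.

The program $P_e$ samples $w$, sets $d:=1$, and repeats the following *pass*. It samples until it finds a value below $d$ and stores that value in $d$. It then runs $\mathrm{Sim}$ for $M_e$ with
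$$r=1,\qquad \delta=d\rho^\kappa/D,\qquad p=\delta^b.$$
Here $D\ge K_1+5$ is a power of two, and $b\ge3C_ec_{M_e}$ is an integer. If $\mathrm{Sim}$ returns a label $i$ with $f_i\not\equiv0$, then $P_e$ terminates with outcome $i$. Otherwise it starts another pass. Its variables are those of $\mathrm{Sim}$ together with $d,v,w$.

*Step 2: bad passes are rare.* Fix $v$ and $w$. Let $\chi_Q$ equal $1$ outside $Q$ and $0$ on the concentric square of half-side $1/(2G)$. In between, let it be linear in the maximum-norm distance from the centre.

Call a pass *bad* if $\mathrm{Sim}$ fails. If $\mathrm{Sim}$ does not fail, declare the pass bad with probability $\chi_Q(v,w)$. This extra randomization belongs only to the analysis, where it ensures continuity in $(v,w)$. In a good pass, $\mathrm{Sim}$ follows $M_e$ and $(v,w)\in Q$.

We bound the probability of a bad pass, given $d$.

- We have $\mathbb P(G>\delta^{-2})\le\delta$.
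- If $G\le\delta^{-2}$, then Theorem 1 applies, and $\mathrm{Sim}$ fails with probability at most $K_1\delta$.
- By Chebyshev's inequality, $(v,w)$ lies outside the smaller square with probability at most $\mathbb E[2/G^2]\le4\delta$.

The sum is at most $d\rho^\kappa$. In pass $n$ we have $\mathbb E[d]=2^{-n}$, so
$$\mathbb P(\text{pass } n \text{ occurs and is bad})\le2^{-n}\rho^\kappa. \tag{2}$$
Almost surely only finitely many passes are bad. Also, $G^{-2}$ has finite expected sum over the passes, so $G\to\infty$ almost surely on nonterminating runs.

*Step 3: the mistakes are computable.* Let $h_i(v,w)$ be the probability that $P_e$ terminates with outcome $i$ in a bad pass. By (2), $h_0+h_1\le\rho^\kappa$. If $f_i\equiv0$, then $h_i\equiv0$.

We claim that $h_i$ is computable on $(0,1)\times[0,1]$, uniformly in $e$. By (2), the passes after the $n$-th contribute at most $2^{-n}$. Every pass ends almost surely, so the finite control paths that complete $n$ passes or terminate earlier have total probability $1$. The probability of each path is a computable polynomial in $v,w$. The path also determines whether its last pass failed and, if not, the square $Q$. We enumerate paths until their total probability is as close to $1$ as required, and we add their contributions. This proves the claim.

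It follows that
$$F(v,t)=\int_0^t\bigl(1-h_0(v,w)\bigr)\,dw+\int_t^1h_1(v,w)\,dw$$
is computable, uniformly in $e$. It is continuous and strictly increasing in $t$. Conditions 1 and 3 give
$$F(v,0)\le f_1(v)\le1-f_0(v)\le F(v,1). \tag{3}$$

*Step 4: compensation.* Consider the disjoint subsets of $(0,1)^2$
$$O_1=\{(v,w):F(v,w)<f_1(v)\},\qquad O_0=\{(v,w):1-F(v,w)<f_0(v)\}.$$
By condition 2, they are enumerable unions of open rational rectangles, uniformly in $e$. By Kleene's recursion theorem we can compute an index $e$ whose rectangles with label $i$ have union $O_i$, where $O_i$ is defined from this same $e$. We show that $P_e$ is the required program.

If $(v,w)\notin O_i$, no good pass gives outcome $i$, so this outcome has probability $h_i(v,w)$.

If $(v,w)\in O_i$, every good pass with large enough $G$ gives outcome $i$, and no good pass gives the other outcome. By Step 2 the program terminates almost surely, so outcome $i$ has probability $1-h_{1-i}(v,w)$.

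By (3) there are $t_1,t_0\in[0,1]$ with $F(v,t_1)=f_1(v)$ and $F(v,t_0)=1-f_0(v)$. The sections of $O_1$ and $O_0$ at $v$ are $(0,t_1)$ and $(t_0,1)$. Integrating over $w$, outcome $1$ has probability $F(v,t_1)=f_1(v)$, and outcome $0$ has probability $1-F(v,t_0)=f_0(v)$. ∎

**Corollary 1.** *The following hold for order programs without input, and twelve variables suffice.*

1. *The termination probabilities are exactly the lower semicomputable reals in $[0,1]$.*
2. *The acceptance probabilities of almost-surely terminating programs are exactly the computable reals in $[0,1]$.*
3. *For every computable, strictly positive probability density $\varphi$ on $[0,1]$, some almost-surely terminating program ends with a variable whose density is exactly $\varphi$.*

*Proof.* Finite control paths have computable rational probabilities, which gives necessity in items 1 and 2. For sufficiency, apply Theorem 2 to constant functions and let $v$ be a sample. For item 3, choose a rational $c>0$ with $c\varphi<1$. Take $f_1=c\varphi$ and $f_0=1-f_1$, and resample $v$ until it is accepted. ∎

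In the terminology of [6], item 1 says that the optimal threshold of a stochastic invariant can be any lower semicomputable real in $[0,1]$, even for a predicate that only excludes one location.

## 5 Exact Probabilities with Finite Moments

Theorem 2 gives no bound on the running time. We now relate the running time to sampling complexity.

**Theorem 3.** *Let $\alpha\in[0,1]$.*

*(a) There is an order program that accepts with probability exactly $\alpha$ and satisfies $\mathbb E[T^m]<\infty$ for some real $m>0$ if and only if $\alpha$ has sampling complexity $O(k)$.*

*(b) If $\alpha$ has sampling complexity $o(k)$, then for every $m$ there is an order program that accepts with probability exactly $\alpha$ and satisfies $\mathbb E[T^m]<\infty$.*

*In both cases ten variables suffice.*

Necessity in (a) is Lemma 1. The rest of this section constructs the programs.

*Key proof idea.* The machine draws a random level, and higher levels are much less likely. Level $j$ computes how much acceptance probability the actual program produces at lower levels, failures included. It then accepts just often enough to leave the higher levels a deficit of half their total probability. Its own error is small enough for level $j+1$ to correct.

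A level of probability $z$ must thus measure a probability to within less than $z$. Repeated trials would take time at least $1/z$, and the expected running time would be infinite. We first remove this obstacle.

### 5.1 Amplifying Small Differences

The next lemma combines the shifted rounding of Saks and Zhou [21] (see also [11]) with iterative improvement of an approximate inverse, used in small space in [1]. We write $\operatorname{med}$ for the median of three numbers.

**Lemma 2.** *For every machine $X$ with fair coins there are a constant $C$ and a machine $\mathrm{Amp}$ with fair coins with the following property. The input of $\mathrm{Amp}$ consists of integers $k\ge1$ and $\sigma\ge\log(2k)$, and three words of length at most $\sigma$. Let $x,y,z$ be the probabilities that $X$ accepts these words within cost $\sigma$.*

*Every run of $\mathrm{Amp}$ has cost at most $C\sigma\log(2+k/\sigma)$. If $z\ge2^{-k}$, then $\mathrm{Amp}$ accepts with probability within $2^{-k}$ of $\operatorname{med}(0,x-y,z)/z$.*

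*Proof.* Fix one of the words. The configurations of $X$ within cost $\sigma$, equipped with a clock, form an acyclic graph with $n=2^{O(\sigma)}$ vertices. Merge the accepting vertices. Let $W$ be the substochastic transition matrix and put $\Lambda=I-W$.

An entry of $\Lambda^{-1}$ is the probability of visiting one vertex from another, and the number we want is such an entry. Choose powers of two $\eta,\varepsilon=2^{-O(\sigma)}$ with $2n\eta\le2^{-\sigma}$ and $\eta/\varepsilon\ge8n^2$.

By Hoeffding's inequality, $2^{O(\sigma)}$ trials estimate any entry to within $\varepsilon$, at cost $O(\sigma)$, with error probability $2^{-c(k+\sigma)}$. The constant $c$ can be as large as we wish. Assume for now that all estimates are this accurate.

*A consistent approximation.* Try the shifts $\zeta\in\{0,\varepsilon,\dots,\eta-\varepsilon\}$ in turn. Keep the first for which the estimate of every entry, plus $\zeta$, has distance more than $2\varepsilon$ from $\eta\mathbb Z$. Such a shift is found, because for each true entry at most seven shifts give distance at most $3\varepsilon$.

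For the chosen shift, all true distances exceed $\varepsilon$. Hence every later estimate yields the same value of
$$Y_0[i,i']=\eta\,\bigl\lfloor(\Lambda^{-1}[i,i']+\zeta)/\eta\bigr\rfloor .$$
Storing $\zeta$ therefore gives repeated access to one fixed matrix $Y_0$. In the maximum row sum norm, $\|I-Y_0\Lambda\|\le2n\eta\le2^{-\sigma}$.

*Improving the precision.* Put $Y_{i+1}=2Y_i-Y_i\Lambda Y_i$. Then $I-Y_{i+1}\Lambda=(I-Y_i\Lambda)^2$, and so $\|Y_t-\Lambda^{-1}\|\le n2^{-\sigma2^t}$. This is at most $2^{-2k-5}$ for some $t=\log(2+k/\sigma)+O(1)$.

All entries are dyadic numbers with $O(k+\sigma)$ bits. Thus each map $Y_i\mapsto Y_{i+1}$ is a logarithmic-space function on strings of length $2^{O(\sigma)}$. By recomputing intermediate bits on demand, we obtain any bit of $Y_t$ at cost $O(\sigma t)$.

*The output.* Do this for all three words. Compute the required quotient from the approximations to $k+2$ bits, again on demand [12], and compare it with fair bits. The approximations and the truncation each contribute an error of at most $2^{-k-2}$.

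Only $2^{O(\sigma t)}=2^{O(k+\sigma)}$ estimates are made, so for large $c$ all are accurate except with probability $2^{-k-2}$. A clock and a tape bound enforce the stated cost on the remaining runs. ∎

### 5.2 The Construction

We may assume $0<\alpha<1$. Fix a machine $A$ witnessing that $\alpha$ has sampling complexity $S(k)$.

The construction has positive integer parameters $R,B,a,b,\nu$. We choose $\nu$ last, and all estimates below are for $\nu$ sufficiently large in terms of $A$, $\alpha$ and the other parameters. Put
$$r=2aR,\qquad \ell_j=\nu R^j,\qquad g_j=2^{\ell_j},\qquad \varepsilon_j=g_j^{-r}\qquad(j\ge0).$$

*The program.* The program $P$ sets $d$ to the maximum of $a$ samples. It then runs $\mathrm{Sim}$ for the machine $M$ described below, with the parameters as input. It uses the exponent $r+1$ in place of $r$, and
$$p=\delta^b,\qquad \delta=2^{-\nu}d .$$
It accepts if $\mathrm{Sim}$ returns acceptance, and it rejects otherwise. It has ten variables.

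*Levels.* The machine $M$ first tosses a $d$-coin until the first success, which comes at toss $G$. The *level* $J$ is the number of indices $j\ge1$ with $G>g_j$. Recall that $G$ and $J$ are defined by the answers drawn in advance, even if $\mathrm{Sim}$ fails.

Let $m_j=\mathbb P(J\ge j)$. Then $m_0=1$, and for $j\ge1$,
$$m_j=\mathbb E[(1-d)^{g_j}]=\prod_{i=1}^a\frac{i}{g_j+i}.$$
Since $\varepsilon_j=g_{j+1}^{-2a}$, we have for all $j\ge0$
$$m_1\le\min(\alpha,1-\alpha),\qquad 24\,\varepsilon_j\le m_{j+1}\le m_j/2. \tag{4}$$
Define
$$q_j=\mathbb P(J=j\text{ and }P\text{ accepts}),\qquad y_j=\sum_{i<j}q_i+\frac{m_{j+1}}2,\qquad z_j=m_j-m_{j+1}.$$
At level $j$, the machine aims to accept with probability $(\alpha-y_j)/z_j$.

*Three experiments.* Let $X$ be a machine that receives the code of $M$, the parameters, a number $j$, and the name of one of the following experiments. It draws ranks by rejection as in Lemma 1, with total error at most $\varepsilon_j$.

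- *Experiment $x$.* Run $A$ on input $r\ell_j$.
- *Experiment $z$.* Simulate the choice of $d$ and at most $g_{j+1}$ tosses of the $d$-coin by ranks. Accept if $J=j$.
- *Experiment $y$.* This has two phases, and the first is skipped if $j=0$.
  1. Run the rank simulation of $P$ for $g_j^{19}$ ticks, keeping the exact values that the three counters should have. If $P$ is still running, continue with the counter machine from these exact values. Interrupt the phase if the machine's first $g_j$ tosses of the $d$-coin all fail.
  2. Continue that sequence of tosses, up to toss $g_{j+1}$ at most, to compare $J$ with $j$. If $J<j$, return the verdict of the first phase. If $J=j$, reject. If $J>j$, toss a fair coin.

*The machine.* Having found $J=j$, the machine $M$ calls $\mathrm{Amp}$ on these three experiments with $k=r\ell_j$ and $\sigma=B\ell_j$, and it returns the result.

For this call $M$ needs its own code. The standard self-printing construction supplies it at constant extra cost. Thus $M$ is a single machine that depends only on $A$, and not on the parameters.

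*Costs.* Put $L=\lceil\log(2+2R^2)\rceil$. We will have $a\le RB$, so that $\log(2+k/\sigma)\le L$. The parameters, and also a location of $P$, take $O(\log\nu)$ bits, which is less than $\ell_0$. Hence there is an integer $C\ge c_M$, depending only on $A$, with the following properties.

- A run of $M$ has cost at most $C(\log G+BL\ell_J)$, by Lemma 2.
- Experiment $x$ has cost at most $C(S(r\ell_j)+\ell_j)$.
- Experiments $y$ and $z$ have cost at most $C(R+BL/R)\,\ell_j$, except possibly when $\mathrm{Sim}$ fails and runs for more than $g_j^{19}$ ticks.

For the last item, the rank simulation of $P$ and the tosses cost $O(\ell_{j+1})$. Outside the exceptional event, the exact continuation follows a genuine run of $M$. That run is interrupted or has $G\le g_j$, so the continuation costs $O(\ell_j+BL\ell_{j-1})$.

*Parameters.* Choose $R$ with $R\ge2CL$.

- In case (a), put $a=1$. Choose $B\ge R^2$ such that $C(S(r\ell)+\ell)\le B\ell$ for all large $\ell$.
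- In case (b), put $B=R^2$ and $a=R^3$. The same inequality holds because $S(k)=o(k)$.

In both cases put $b=4C^2BL$. We have $C(R+BL/R)\le B$. So all three experiments stay within cost $B\ell_j$, apart from the exceptional event above.

### 5.3 Correctness

**Lemma 3.** *Given $d$, the fragment $\mathrm{Sim}$ in $P$ fails with probability at most $p^r$. Moreover, for every $j\ge0$, each of the following events has probability at most $\varepsilon_j$:*

1. *$\mathrm{Sim}$ fails and $J=j$;*
2. *$\mathrm{Sim}$ fails and runs for more than $g_j^{19}$ ticks.*

*Proof.* We condition on $d$ throughout. Except with probability $e^{-1/\delta}$, we have $G\le\delta^{-2}$. In that case $\ell_J\le2\log(1/\delta)$; for $J=0$ this holds because $\delta\le2^{-\nu}$. The run of $M$ then has cost at most
$$4CBL\log(1/\delta)\le\log(1/p)/c_M .$$
By Theorem 1, the failure probability is at most $e^{-1/\delta}+K_{r+1}p^{r+1}\le p^r$.

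For event 1, suppose first that $\delta\le g_j^{-1/2}$, which is always true for $j=0$. Then $p^r\le\varepsilon_j$, since $b\ge2$. Otherwise $j\ge1$ and $d>g_j^{-1/2}$, so $J=j$ has probability at most $(1-d)^{g_j}\le e^{-\sqrt{g_j}}\le\varepsilon_j$.

For event 2, if $p\le1/g_j$ then $p^r\le\varepsilon_j$. Otherwise, by (1) and Theorem 1, more than $g_j^{19}$ ticks occur with probability at most $K(p^{17}g_j^{19})^{-r}\le Kg_j^{-2r}\le\varepsilon_j$. ∎

*Proof of Theorem 3.* Experiment $y$ reproduces the verdict of $P$ if $P$ finishes within $g_j^{19}$ ticks. It also does so if $\mathrm{Sim}$ never fails. By Lemma 3, the probabilities $x,y,z$ given to $\mathrm{Amp}$ at level $j$ therefore satisfy
$$|x-\alpha|\le\varepsilon_j,\qquad|y-y_j|\le2\varepsilon_j,\qquad|z-z_j|\le\varepsilon_j .$$
By (4), $z\ge\varepsilon_j$, so Lemma 2 applies.

We prove by induction on $j$ that
$$0\le\alpha-y_j\le z_j. \tag{5}$$
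For $j=0$ this follows from (4). Assume it for $j$. Then $\operatorname{med}(0,x-y,z)$ is within $3\varepsilon_j$ of $\alpha-y_j$. By Lemma 2, the probability that $J=j$ and $M$ accepts is within $5\varepsilon_j$ of $\alpha-y_j$. By Lemma 3, $q_j$ is within $6\varepsilon_j$ of it. Using (4), we obtain
$$\frac{m_{j+1}}4\le\alpha-\sum_{i\le j}q_i\le\frac{3m_{j+1}}4. \tag{6}$$
Since $m_{j+2}\le m_{j+1}/2$, subtracting $m_{j+2}/2$ gives (5) for $j+1$.

Letting $j\to\infty$ in (6) shows that $P$ accepts with probability $\sum_jq_j=\alpha$.

It remains to bound the running time. By Theorem 1 and (1), $\mathbb E[T^m\mid d]=O(d^{-17bm})$. The density of $d$ is $ad^{a-1}$, so $\mathbb E[T^m]<\infty$ whenever $m<a/(17b)$. This proves (a). In case (b),
$$\frac a{17b}=\frac R{68C^2L},$$
which tends to infinity with $R$. This proves (b). ∎

## 6 Computational Results

A *cell* is a location together with a weak order on the variables. It is *reachable* if it is visited with positive probability. A *ranking supermartingale* is a nonnegative function on the configurations of the reachable cells that decreases in expectation by a fixed positive amount at every nonterminal step.

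**Theorem 4.** *For an order program the following are equivalent, and they can be decided in polynomial space.*

1. *All moments of $T$ are finite.*
2. *$T$ has an exponentially decreasing tail.*
3. *There is a ranking supermartingale that is polynomial on each cell.*

*Proof.* The stored values cut $[0,1]$ into *gaps*. A *marked cell* is a cell in which a nonempty set of gaps is declared wide, and the others narrow. We form a finite graph on marked cells by executing instructions under three rules:

- A sample may fall only into a wide gap.
- A sample splits its gap into two wide gaps.
- When a value is forgotten, the merged gap is wide if either part was.

A *trap* is a marking of a reachable cell from which this graph has no path to a terminal location. Marked cells have descriptions of polynomial size, so the existence of a trap is decidable in polynomial space. We show that each item is equivalent to the absence of traps.

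Suppose there is no trap, and let $n_0$ be the number of marked cells. In any configuration of a reachable cell, declare only a longest gap wide. Some path of length at most $n_0$ then terminates. If each sample falls into the middle third of the gap prescribed by this path, the shortest wide gap shrinks by at most a factor of $3$ per step. Hence $\mathbb P(T\le n_0)\ge\varepsilon$, with $\varepsilon>0$ independent of the configuration.

The function $\mathbb E[\min(T,n_0)]$ of the starting configuration is a polynomial in the gap lengths on each cell. Its expected decrease in one nonterminal step is $\mathbb P(T\le n_0)\ge\varepsilon$. This gives item 3.

A function as in item 3 is bounded. It therefore bounds the expected running time uniformly over the reachable cells, and iterating Markov's inequality gives item 2. Clearly item 2 implies item 1.

Now suppose there is a trap. Fix an ordering of $t$ samples, the initial ones included, that leads to its cell. The $t+1$ spacings of these samples are uniform on a simplex and independent of the ordering. Select one spacing inside a wide gap. With probability $\Omega(n^{-t})$, the ordering occurs and all other spacings are at most $1/(2tn)$.

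The narrow gaps then have total length at most $1/(2n)$. With probability at least $1/2$, no sample of the next $n$ steps falls into this set. In that case the run follows the marked graph and does not terminate during those steps. So $\mathbb P(T>n)=\Omega(n^{-t})$, and item 1 fails. ∎

**Remark.** Theorem 3(b) cannot be strengthened to a single program with all moments finite. By Theorem 4 and Lemma 1, such a program would give $\alpha$ sampling complexity $O(\log k)$. Repeated squaring of the transition matrix would then approximate $\alpha$ in deterministic space $O(\log^2k)$. By the space hierarchy theorem, some set of integers $k$ is decidable in space $O(\log^3k)$ but not in space $O(\log^2k)$. Writing its indicator sequence in base $4$ with the digits $1$ and $2$ gives a counterexample.

**Theorem 5.** *For every fixed integer $m\ge1$, deciding whether $\mathbb E[T^m]<\infty$ is $\Sigma^0_2$-complete, even for almost-surely terminating order programs with ten variables. Almost-sure termination is $\Pi^0_2$-complete for order programs with twelve variables.*

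*Proof.* The upper bounds hold because the probabilities $\mathbb P(T=n)$ are computable rationals. Let $W_e\subseteq\{0,1,\dots\}$ be the $e$-th computably enumerable set. Finiteness of $W_e$ is $\Sigma^0_2$-complete, and totality is $\Pi^0_2$-complete.

For the first claim, let $M$ toss a $d$-coin until the first success, at toss $G$. It accepts if a new element enters $W_e$ at step $\lfloor\log G\rfloor$. As in Section 4, we can compute $b$ such that $\mathrm{Sim}$, with $r=1$ and $p=(d/2)^b$, fails with probability $O(d)$.

The program sets $d$ to the maximum of $a=18bm$ samples and runs $\mathrm{Sim}$. If $\mathrm{Sim}$ accepts, the program waits for a success of a $d^{18b}$-coin. Then it terminates.

The time spent in $\mathrm{Sim}$ has finite $m$-th moment, since $17bm<a$. The $m$-th moment of the final wait is, up to constant factors,
$$\int_0^1\mathbb P(\mathrm{Sim}\text{ accepts}\mid d=t)\,\frac{dt}t .$$
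Replacing $\mathrm{Sim}$ by $M$ changes this integral by a finite amount. For $M$, a step $i$ at which a new element appears contributes $\sum_{2^i\le n<2^{i+1}}1/n$, which lies in $[1/2,1]$. Hence $\mathbb E[T^m]<\infty$ if and only if $W_e$ is finite.

For the second claim, apply Theorem 2 with $v$ a sample, $\kappa=1$, $f_0\equiv0$ and $f_1\equiv\frac12+\sum_{n\in W_e}2^{-n-2}$. ∎

## 7 Related Work

*Probabilistic termination.* Stochastic invariants and repulsing supermartingales were introduced in [6]. Completeness of supermartingale proof rules was later studied in [5, 18, 23]. Kaminski and Katoen [13] located the termination problems in the arithmetical hierarchy for programs with arithmetic. Theorem 5 shows that their classification for a fixed initial configuration survives its removal. Shrinking gaps between continuous values were known to defeat finite abstractions of stochastic timed automata [3] and generalized semi-Markov processes [4].

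*Exact sampling.* The comparison method is due to von Neumann [24] and was developed by Forsythe [9] and Karney [14]. Knuth and Yao [16] studied sampling from fair bits. Flajolet, Pelletier and Soria [8] gave simple exact samplers for many constants and singled out Euler's constant as a challenge. Mendo [19] samples it using unbounded rational arithmetic.

The polynomial lower bound in Theorem 2 is the condition of Keane and O'Brien [15]. Mossel and Peres [20] showed that finite automata give only rational functions and pushdown automata only algebraic ones. Deciding the outcome by one auxiliary uniform variable is a standard device, used for example in [17]. To our knowledge, the probabilities obtainable by comparisons among a bounded number of stored samples have not been characterized before.

*Computing with unreliable components.* Counter machines have been simulated with small positive error in population protocols [2] and chemical reaction networks [22]. Theorem 1 belongs to this tradition, while Theorems 2 and 3 remove the error from the outcome distribution. Self-simulation as a defence against noise appears in the work of Gács [10].

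## 8 Conclusion and Future Work

A fixed number of stored samples, accessed only by comparisons, produces exactly the acceptance and rejection probabilities of probabilistic Turing machines. A finite moment of the running time corresponds exactly to randomized linear space, and sublinear space suffices for finite expected time.

Several questions remain open. For finite expected time we have a necessary condition and a sufficient one, but no characterization. We do not know which numbers arise with exponential tails, as in von Neumann's program. It would also be interesting to extend Theorem 3 from constants to functions of an input, and to find the least number of variables needed.
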